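\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage{natbib}
\usepackage[a4paper,text={160mm,230mm}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{conR}{Condition (R)}
\newtheorem*{conEQ}{Condition (EQ)}
\newtheorem*{conG}{Condition (G)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Unbiased cluster peaks and the minimal extremal index\\ of spatio-temporal exceedances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which risk functionals the cluster peaks of a spatio-temporal process have the same limit distribution as all of its exceedances. The setting is a stationary regularly varying series on finitely many sites whose spectral tail process tends to zero. A positive risk functional has this property, with ties suitably broken, exactly when it minimizes the extremal index. For Brown--Resnick dependence with uniformly non-degenerate increments and a variogram growing faster than logarithmically in time, we prove that the minimizer exists and is unique up to a factor. It is convex on the logarithmic scale and, for two or more sites, it is never the spatial maximum. For the variogram $|(t,h)|^\beta$, $0<\beta<2$, on the lattice points of a planar convex body dilated by $L$, the minimal extremal index is asymptotic to a multiple of $L^{\beta/2-1}$. The constant is given by the Riesz capacity of the body.
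\end{abstract}

\section{Introduction}

Floods, windstorms and heat waves usually last for several time steps. It is therefore common to decluster the data, keeping only the peak of each episode, before a Poisson or Pareto model is fitted \citep{DS90,FD22}. For spatial data, the size of an event is measured by a homogeneous risk functional $r$, such as a spatial maximum or an areal total \citep{DR15,FD18}, and so the peak depends on $r$.

At a single site, this practice rests on a classical fact: cluster maxima and arbitrary exceedances have the same limiting Pareto distribution \citep{Lea91}. Declustering multiplies the rate of occurrence by the extremal index, and any further difference is confined to finite thresholds \citep{ET12}. With several sites, an event also has a spatial shape. Shapes that persist for a long time are thinned more strongly than others, and this bias does not disappear in the limit.

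It is well known that the strength of clustering depends on the functional. For weighted maxima, this dependence is described by the multivariate extremal index \citep{Nan94,ES08}, and \citet{OH22} study the clusters defined by a general continuous risk functional. \citet{BP21} and \citet{Pla23} show that the law of a whole cluster, up to a time shift, does not depend on the event at which it is anchored. They do not address which laws the anchoring event itself can have. Most recently, \citet{FO26} introduced site-dependent risk functionals $r^{(s)}$ and obtained a Poisson cluster limit for
\begin{equation}\label{eq:Nn}
N_n(u)=\sum_{s\in\cS}\sum_{j=1}^n\delta_{(j/n,\,s,\,a_n^{-1}\bm X_j)}\one\{r^{(s)}(\bm X_j)>a_nu\},\qquad n\ge1.
\end{equation}
This limit records the sites, shapes and clusters of extremes together, and it leaves the risk functionals free. This suggests a question that we have not found in the literature: \emph{can the risk functional be chosen so that passing to cluster peaks preserves the distribution of sites and shapes?}

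We show that the answer is governed by the infimum $\theta_*$ of the extremal index over all risk functionals. This number is the best rate of any unbiased declustering of the limit process, and a positive functional has unbiased peaks, with ties suitably broken, exactly when it attains $\theta_*$. The duality behind these two statements is a scale-invariant version of one known for contention resolution schemes on finite sets \citep[Theorem~3.6]{Dug20}, which goes back to \citet{CVZ14}. Our main work concerns the minimization problem itself. We give sufficient conditions for the existence and for the uniqueness of a minimizer. We verify both for Brown--Resnick dependence under a non-degeneracy and a growth condition, and we describe the minimizer. For isotropic power variograms on large planar convex regions, we determine the exact asymptotics of $\theta_*$. It tends to zero, although the usual extremal index stays bounded away from zero.

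Section~\ref{sec:prelim} recalls the cluster limit and defines the extremal index of a risk functional. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $\cS$ be finite, $E=[0,\infty)^{\cS}$ and $\|\bm x\|=\max_s x(s)$. We write $|\cdot|$ for Euclidean norms. Let $\{\bm X_t,\,t\in\ZZ\}$ be a stationary $E$-valued series that is jointly regularly varying with index $\alpha>0$ and spectral tail process $\bm\Theta=\{\bm\Theta_t\}$, and let $n\mathbb P(\|\bm X_0\|>a_n)\to1$. Throughout, we assume that
\[
\bm\Theta_t\to\bm 0\quad\text{almost surely as }|t|\to\infty .
\]
This follows from the anti-clustering condition (AC) of \citet{FO26}, by \citet[Proposition~4.2]{BS09}. It implies $\sum_t\|\bm\Theta_t\|^\alpha<\infty$ almost surely \citep{Jan19}, so we may define
\[
\bm Q_t=\bm\Theta_t\Big/\Big(\sum\nolimits_{j\in\ZZ}\|\bm\Theta_j\|^\alpha\Big)^{1/\alpha},\qquad t\in\ZZ .
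\]
Let $H$ be the law of $\bm\Theta_0$. The exponent measure $\mu$ is the image of $\alpha\lambda^{-\alpha-1}\mathrm d\lambda\otimes H(\mathrm d\bm\omega)$ under $(\lambda,\bm\omega)\mapsto\lambda\bm\omega$.

Let $F\ge0$ be a measurable $\alpha$-homogeneous function on $E^{\ZZ}$ that vanishes when $\bm x_0=\bm 0$. The time-change formula \citep[Theorem~3.1]{BS09} states that
\begin{equation}\label{eq:tcf}
\EE F(\bm\Theta_{t+\cdot})=\EE\big[F(\bm\Theta)\one\{\bm\Theta_{-t}\ne\bm 0\}\big].
\end{equation}
Applying it to $F(\bm x)\|\bm x_{-t}\|^\alpha/\sum_j\|\bm x_j\|^\alpha$ and summing over $t$ gives
\begin{equation}\label{eq:mt}
\EE\sum_{t\in\ZZ}F(\bm Q_{t+\cdot})=\EE F(\bm\Theta).
\end{equation}

Suppose that (AC) and the mixing condition (M) of \citet{FO26} hold. Their convergence theorem, with $r^{(s)}=\|\cdot\|$ and $u=1$, gives
\begin{equation}\label{eq:Xi}
\Xi_n=\sum_{j=1}^n\delta_{(j/n,\,a_n^{-1}\bm X_j)}\ \Longrightarrow\ \Xi=\sum_{i\ge1}\sum_{t\in\ZZ}\delta_{(V_i,\,\Gamma_i^{-1/\alpha}\bm Q_{it})}
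\end{equation}
as finite point processes on $[0,1]\times\{\|\bm x\|>1\}$. Here the $\Gamma_i$ are the points of a unit-rate Poisson process, the $V_i$ are uniform on $[0,1]$, the $\bm Q_i$ are copies of $\bm Q$, and these ingredients are independent. To pass from their form of the limit to this one, split each cluster at its first exceedance and use \eqref{eq:mt}; compare \citet[Theorem~3.8]{BMMW21}.

We call a Borel function $r:E\to[0,\infty)$ an \emph{admissible risk functional} if it is positively $1$-homogeneous and $0<\EE r(\bm\Theta_0)^\alpha<\infty$. It need not be bounded on the unit sphere. We call $r$ \emph{positive} if $r(\bm\Theta_0)>0$ almost surely, and we identify functionals that agree $\mu$-almost everywhere. Put
\begin{equation}\label{eq:theta}
\theta_r=\frac{\EE\max_t r(\bm Q_t)^\alpha}{\EE r(\bm\Theta_0)^\alpha}\in(0,1],\qquad
\theta_*=\inf\{\theta_r:\ r\text{ admissible}\}.
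\end{equation}
The probability that $\Xi$ has no point with $r(\bm x)>u$ is $\exp(-\theta_r\,\mu\{r>u\})$. So $\theta_r$ is the extremal index associated with $r$, and $\theta=\theta_{\|\cdot\|}$ is the usual one. We call $\theta_*$ the \emph{minimal extremal index}.

\section{Unbiased declustering}\label{sec:results}

A \emph{selection rule} is a random element $\tau$ of $\ZZ\cup\{\dagger\}$ defined jointly with $\bm Q$. It keeps the event $\bm Q_\tau$ of the cluster, where $\bm Q_\dagger=\bm 0$ means that nothing is kept. By \eqref{eq:mt}, there is a function $\vartheta_\tau$ with values in $[0,1]$ such that
\begin{equation}\label{eq:vartheta}
\EE r(\bm Q_\tau)^\alpha=\int r^\alpha\,\vartheta_\tau\dd H\qquad\text{for all admissible }r .
\end{equation}
If the rule is applied independently to all clusters of $\Xi$, the retained events form a Poisson process with intensity $\mathrm dt\otimes\vartheta_\tau(\bm x/\|\bm x\|)\mu(\mathrm d\bm x)$. We call $\tau$ \emph{unbiased with rate $c>0$} if $\vartheta_\tau=c$ almost everywhere. The retained events then behave like the extremes of $cn$ independent copies of $\bm X_0$. We call $\tau$ an \emph{$r$-peak rule} if $r(\bm Q_\tau)=\max_tr(\bm Q_t)$ almost surely.

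To relate this to \eqref{eq:Nn}, let $\mathcal N_u$ be the map that replaces each point $(t,\bm x)$ of a configuration by the points $(t,s,\bm x)$ with $r^{(s)}(\bm x)>u$. Thus $N_n(u)=\mathcal N_u(\Xi_n)$. Let $\Pi_c$ be a Poisson process with intensity $c\dd t\otimes\mu$.

\begin{thm}\label{thm:rate}
For $c>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $c\le\theta_*$.
\item[(ii)] There is an unbiased selection rule with rate $c$.
\end{itemize}
Assume in addition (M) and (AC). Let the $r^{(s)}\le u\|\cdot\|$ be non-negative, Borel, homogeneous and $\mu$-almost everywhere continuous, and let $\bar r=\max_sr^{(s)}$ be positive. Then (i) and (ii) are equivalent to the following.
\begin{itemize}
\item[(iii)] There are random sets $D_n\subset\{1,\dots,n\}$, possibly using extra randomization, such that the sum \eqref{eq:Nn} restricted to $j\in D_n$ converges weakly to $\mathcal N_u(\Pi_c)$.
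\end{itemize}
\end{thm}

The sets in (iii) may depend on the whole sample in any way. Keeping one event from every cluster of exceedances corresponds to $c=\theta_{\bar r}$, so it can be done without bias only if $\bar r$ attains the infimum in \eqref{eq:theta}.

We use two conditions to study this infimum. For $\bm x\neq\bm 0$, let $P_{\bm x}$ be the conditional law of $(\|\bm x\|\bm\Theta_t)_{t\ne0}$ given $\bm\Theta_0=\bm x/\|\bm x\|$. It describes the other events in the cluster of an event $\bm x$. For $\bm y=(\bm y_t)_{t\ne0}$, write $M_r(\bm y)=\sup_{t\ne0}r(\bm y_t)$.

\begin{conR}
With $\inf\emptyset=\infty$, we have $\ \theta_*<\lim_{\varepsilon\downarrow0}\ \inf\{\theta_r:\ H(r>0)\le\varepsilon\}$.
\end{conR}

\begin{conEQ}
There is a probability measure $P$, other than the point mass at the zero sequence, that is equivalent to $P_{\bm x}$ for $\mu$-almost every $\bm x$.
\end{conEQ}

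\begin{rem}
Condition (R) says that the strongest clustering is not found among arbitrarily rare shapes. It plays the role of the strict inequality in the concentration-compactness method of \citet{Lio84}. Condition (EQ) says that observing one event rules out no behavior of the rest of its cluster.
\end{rem}

\begin{thm}\label{thm:peaks}
\begin{itemize}
\item[(a)] A positive admissible $r$ has an unbiased $r$-peak rule if and only if $\theta_r=\theta_*$.
\item[(b)] Under Condition (R), the infimum $\theta_*$ is attained. In particular, $\theta_*>0$.
\item[(c)] Under Condition (EQ), any two minimizers are proportional. A positive admissible $r$ is a minimizer if and only if there is a constant $c$ such that
\begin{equation}\label{eq:quantile}
P_{\bm x}\big(M_r\le r(\bm x)\big)=c\qquad\text{for $\mu$-almost every }\bm x,
\end{equation}
and then $c=\theta_*$.
\end{itemize}
\end{thm}

Equation \eqref{eq:quantile} says that the risk of each event is the $\theta_*$-quantile of the largest risk among the other events in its cluster. For $|\cS|=1$, all functionals are proportional, and (a) is the classical statement on cluster maxima.

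\begin{rem}\label{rem:var}
Some condition is needed in (b). Let $|\cS|\ge2$ and $\bm X_t=A\bm X_{t-1}+\bm\varepsilon_t$, where the $\varepsilon_t(s)$ are i.i.d.\ Pareto and $A$ is invertible, with positive entries and spectral radius below one. Up to a shift and a factor, $\bm Q$ equals $(\dots,\bm 0,\bm e_s,A\bm e_s,A^2\bm e_s,\dots)$ for a random unit vector $\bm e_s$. The vectors $A^k\bm e_s$ lie on distinct rays, because $A$ is invertible and $A^k\bm e_s$ has no zero entry for $k\ge1$. Put $r(A^k\bm e_s)=1$ for $0\le k<N$ and $s\in\cS$, and $r=0$ off these rays. Then $\theta_r=1/N$. Hence $\theta_*=0$, and this series cannot be declustered without bias at any positive rate.
\end{rem}

We now turn to Brown--Resnick dependence. Let $\{W_t(s)\}$ be a centered Gaussian field on $\ZZ\times\cS$ whose variogram $\Var(W_t(s)-W_{t'}(s'))$ is invariant under time shifts. Fix $s_0\in\cS$, normalize $W_0(s_0)=0$, and put $Z_t(s)=\exp(W_t(s)-\frac12\Var W_t(s))$. We say that $\bm\Theta$ is of \emph{Brown--Resnick type} if $\alpha=1$ and
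\begin{equation}\label{eq:BR}
\EE F(\bm\Theta)=\EE F(\bm Z)\big/\EE\|\bm Z_0\|\qquad\text{for all measurable $1$-homogeneous }F\ge0 .
\end{equation}
This is the spectral tail process of the max-stable process of \citet{KSH09}, and $\EE F(\bm Z)$ is invariant under time shifts \citep{DHS18}. A \emph{contrast} is a finitely supported $a:\ZZ\times\cS\to\RR$ with sum zero. We write $\langle a,W\rangle=\sum_{t,s}a_t(s)W_t(s)$.

\begin{conG}
There is $\eta>0$ such that $\Var\langle a,W\rangle\ge\eta|a|^2$ for all contrasts $a$. Moreover, $\Var W_t(s_0)/\log t\to\infty$ as $t\to\infty$.
\end{conG}

The first requirement holds whenever $W$ has a nugget effect. Both hold for the power variograms considered below. Condition (G) implies $\bm\Theta_t\to\bm 0$, see Lemma~\ref{lem:gauss}.

\begin{thm}\label{thm:BR}
Let $|\cS|\ge2$, let $\bm\Theta$ be of Brown--Resnick type, and assume Condition (G).
\begin{itemize}
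\item[(a)] Up to a factor, exactly one positive admissible functional $r_*$ has an unbiased peak rule. It is the unique minimizer of the extremal index.
\item[(b)] There is a version of $r_*$ such that $\bm v\mapsto\log r_*(e^{\bm v})$ is finite and convex on $\RR^{\cS}$.
\item[(c)] If $r_*=\max_sr^{(s)}$ with homogeneous $r^{(s)}$ that are strictly positive and real analytic on $(0,\infty)^{\cS}$, then $r_*=r^{(s)}$ for some $s$. In particular, $0<\theta_*<\theta$, and the cluster peaks of $\|\bm X_t\|$ are biased.
\end{itemize}
\end{thm}

\begin{rem}
By (b), $r_*$ is continuous on $(0,\infty)^{\cS}$. We do not claim that it is bounded on the unit sphere. In symmetric cases it is explicit. Suppose that the variogram depends only on the time lag and the spatial distance, and that $\cS$ consists of two sites or of the vertices of a regular polygon. Then the spatial averages of $\bm W_t-\bm W_0$ are uncorrelated with all differences $W_0(s)-W_0(s')$. For the geometric mean $r(\bm x)=\prod_sx(s)^{1/|\cS|}$, the sequence $(r(\bm Z_t)/r(\bm Z_0))_t$ is therefore independent of $\bm Z_0$. So \eqref{eq:quantile} holds, and $r_*$ is the geometric mean.
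\end{rem}

Our last theorem determines the cost of unbiased declustering on a large region. For $0<\beta<2$, define the Riesz energy of a measure $\rho$ on $\RR^2$ and of a compact set $K$ by
\[
\cE(\rho)=\iint|s-s'|^{\beta-2}\rho(\mathrm ds)\rho(\mathrm ds'),\qquad
\cE(K)=\min\{\cE(\rho):\ \rho\text{ a probability measure on }K\}.
\]
The minimizer is the equilibrium measure of $K$, and $1/\cE(K)$ is its Riesz capacity.

\begin{thm}\label{thm:cap}
Let $K\subset\RR^2$ be compact and convex with non-empty interior, and let $0<\beta<2$. On $\cS_L=\ZZ^2\cap LK$, let $\bm\Theta$ be of Brown--Resnick type with
\[
\Var\big(W_t(s)-W_{t'}(s')\big)=\big(|t-t'|^2+|s-s'|^2\big)^{\beta/2}.
\]
Then Condition (G) holds, and
\begin{equation}\label{eq:cap}
\theta_*\sim\Big(\frac{\beta\,\cE(K)}{4\pi}\Big)^{1/2}L^{\beta/2-1},\qquad L\to\infty .
\end{equation}
There are weighted geometric means $r_L$ with $\theta_{r_L}\sim\theta_*$. In contrast, $\theta\ge\big(\sum_{z\in\ZZ^3}e^{-|z|^\beta/8}\big)^{-1}$ for all $L$.
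\end{thm}

Thus the proportion $\theta_*/\theta$ of clusters that an unbiased rule can represent tends to zero. The weights of $r_L$ are obtained by smoothing the equilibrium measure. For the unit disk, this measure has density proportional to $(1-|s|^2)^{-\beta/2}$ \citep[Chapter~II]{Lan72}. Its potential at the origin is $\cE(K)=\pi(1-\beta/2)/\sin(\pi\beta/2)$. For $\beta=1$, a disk of radius $L$ therefore has $\theta_*\sim(8L)^{-1/2}$.

\section{Proofs of the results}\label{sec:proofs}

Write $w_t=\|\bm Q_t\|^\alpha$ and $\bm\omega_t=\bm Q_t/\|\bm Q_t\|$, omitting all terms with $w_t=0$. Admissible functionals $r$ correspond to non-zero $f\in L^1_+(H)$, where $f$ is the restriction of $r^\alpha$ to the unit sphere. Put
\[
S(f)=\max_tw_tf(\bm\omega_t),\qquad\Lambda(f)=\EE S(f),
\]
so that $\theta_r=\Lambda(f)/\int f\dd H$. By \eqref{eq:mt}, $\EE\sum_tw_tf(\bm\omega_t)=\int f\dd H$. Hence the maximum is attained, and $\Lambda$ is well defined, convex and $1$-Lipschitz on $L^1_+(H)$. Every selection rule satisfies
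\begin{equation}\label{eq:weak}
\int f\vartheta_\tau\dd H\le\Lambda(f),\quad\text{with equality if and only if $\tau$ is an $r$-peak rule.}
\end{equation}
For non-negative random variables $b_i$, we have $\sum b_i\le(\sup b_i)^{1/2}\sum b_i^{1/2}$. So, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Big(\EE\sum\nolimits_ib_i\Big)^2\le\EE\big[\sup\nolimits_ib_i\big]\cdot\EE\Big[\Big(\sum\nolimits_ib_i^{1/2}\Big)^2\Big].
\end{equation}

The first two lemmas show how Conditions (R) and (EQ) are used.

\begin{lem}\label{lem:compact}
Assume (R). Let $f_n\ge0$, $\int f_n\dd H=1$ and $\Lambda(f_n)\to\theta_*$. Then a subsequence converges weakly in $L^1(H)$ to some $f\ge0$ with $\int f\dd H=1$ and $\Lambda(f)=\theta_*$.
\end{lem}

\begin{proof}
Choose $\theta'>\theta_*$ and $\varepsilon>0$ such that $\Lambda(h)\ge\theta'\int h\dd H$ whenever $h\ge0$ and $H(h>0)\le\varepsilon$. By the subsequence splitting lemma \citep[Section~5.2]{AK06}, we may pass to a subsequence and find pairwise disjoint sets $A_n$ such that the functions $g_n=f_n\one_{A_n^c}$ are uniformly integrable. Put $h_n=f_n\one_{A_n}$. We may also assume that $\int h_n\dd H\to m$ and $H(\bigcup_nA_n)\le\varepsilon$.

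Let $b>0$. As the $h_n$ have disjoint supports,
\[
\theta'\sum_{n\le N}\int h_n\dd H\le\Lambda\Big(\sum_{n\le N}h_n\Big)=\EE\max_{n\le N}S(h_n)\le b+\sum_{n\le N}\EE\big(S(f_n)-b\big)_+ .
\]
Dividing by $N$ gives $\limsup_n\EE(S(f_n)-b)_+\ge\theta'm$. Since $w_t\le1$, we also have $S(f_n)\wedge b\ge S(g_n\wedge b)$, and so $\EE[S(f_n)\wedge b]\ge\theta_*\int(g_n\wedge b)\dd H$. Adding the two bounds,
\[
\theta_*\ge\theta'm+\theta_*\liminf_n\int(g_n\wedge b)\dd H .
\]
By uniform integrability, the right-hand side tends to $\theta'm+\theta_*(1-m)$ as $b\to\infty$. Hence $m=0$, and $(f_n)$ is uniformly integrable. By the Dunford--Pettis theorem, a subsequence has a weak limit $f\ge0$, and $\int f\dd H=1$. Being convex and continuous, $\Lambda$ is weakly lower semicontinuous, so $\Lambda(f)=\theta_*$.
\end{proof}

\begin{lem}\label{lem:ties}
Assume (EQ) and let $r$ be positive and admissible. Then the $r$-peak rule $\tau$ is almost surely unique, and
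\[
\vartheta_\tau(\bm x)=P_{\bm x}\big(M_r<r(\bm x)\big)=P_{\bm x}\big(M_r\le r(\bm x)\big)\qquad\text{for $H$-almost every }\bm x .
\]
\end{lem}

\begin{proof}
As $r$ is positive and homogeneous, $\mu\{r=b\}=0$ for every $b\in[0,\infty]$. By Fubini's theorem, $P(M_r=r(\bm x))=0$ for $\mu$-almost every $\bm x$. The same then holds for $P_{\bm x}(M_r=r(\bm x))$, which is constant along rays. So \eqref{eq:mt} with $F=r(\bm x_0)^\alpha\one\{M_r=r(\bm x_0)\}$ shows that $t\mapsto r(\bm Q_t)$ has a unique maximizer almost surely. The formula for $\vartheta_\tau$ follows from \eqref{eq:mt} with $F=r'(\bm x_0)^\alpha\one\{M_r<r(\bm x_0)\}$, where $r'$ is any admissible functional.
\end{proof}

In the next three lemmas, $\bm\Theta$ is of Brown--Resnick type and $|\cS|\ge2$. For $t\ne0$, define
\[
\sigma_t^2=\min\Big\{\Var\langle a,W\rangle:\ a\text{ a contrast supported on }\{0,t\}\times\cS,\ \sum\nolimits_sa_t(s)=1\Big\}.
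\]

\begin{lem}\label{lem:gauss}
Assume (G).
\begin{itemize}
\item[(a)] We have $\sum_{t\ne0}e^{-\sigma_t^2/8}<\infty$ and $\bm\Theta_t\to\bm 0$. For admissible $r,r'$ and $t\neq0$,
\begin{equation}\label{eq:hell}
\EE\sqrt{r(\bm Z_0)r'(\bm Z_t)}\le e^{-\sigma_t^2/8}\sqrt{\EE r(\bm Z_0)\,\EE r'(\bm Z_0)} .
\end{equation}
\item[(b)] Condition (R) holds.
\item[(c)] One may take for $P_{e^{\bm v}}$, $\bm v\in\RR^{\cS}$, the law of $\exp(G+B\bm v)$, where $G$ is a Gaussian field on $(\ZZ\setminus\{0\})\times\cS$ and $B$ is linear with $B\bm 1=\bm 1$. Condition (EQ) holds, and $\bm v\mapsto P_{e^{\bm v}}(D)$ is real analytic for every measurable $D$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\bm\Delta_t=(\log(Z_t(s)/Z_t(s_0)))_{s\ne s_0}$.

(a) The conditional variance of $W_t(s_0)$ given $(\bm\Delta_0,\bm\Delta_t)$ is $\sigma_t^2$. Hence $r'(\bm Z_t)=U\exp(\xi-\sigma_t^2/2)$, where $U$ is a function of $(\bm\Delta_0,\bm\Delta_t)$ and $\xi\sim N(0,\sigma_t^2)$ is independent of this pair. Here $\EE U=\EE r'(\bm Z_t)=\EE r'(\bm Z_0)$. As $r(\bm Z_0)$ is a function of $\bm\Delta_0$, the left-hand side of \eqref{eq:hell} equals $e^{-\sigma_t^2/8}\,\EE\sqrt{r(\bm Z_0)U}$. The Cauchy--Schwarz inequality gives \eqref{eq:hell}.

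Let $a$ attain $\sigma_t^2$. Then $\langle a,W\rangle-W_t(s_0)=\sum_{j\in\{0,t\}}\sum_sa_j(s)(W_j(s)-W_j(s_0))$. So, with $C$ independent of $t$,
\[
(\Var W_t(s_0))^{1/2}\le\sigma_t+C|a|\le(1+C\eta^{-1/2})\,\sigma_t .
\]
Thus $\sigma_t^2/\log|t|\to\infty$, which gives the summability. Taking $r(\bm x)=x(s_0)$ and $r'=\|\cdot\|$ shows that $\sum_t\EE\|\bm Z_t\|^{1/2}<\infty$, so $\bm\Theta_t\to\bm 0$.

(b) Put $\kappa_t(r)=\EE\sqrt{r(\bm Z_0)r(\bm Z_t)}/\EE r(\bm Z_0)$. By \eqref{eq:CS} with $b_t=r(\bm Q_t)$, together with \eqref{eq:mt} and \eqref{eq:BR},
\begin{equation}\label{eq:kappa}
\theta_r\ge\Big(1+\sum\nolimits_{t\ne0}\kappa_t(r)\Big)^{-1}.
\end{equation}
Fix $t\ne0$ and let $q$ be the law of $\bm\Delta_0$. The law of $(\bm\Delta_0,\bm\Delta_t)$, weighted by $Z_t(s_0)^{1/2}$, is a multiple of a Gaussian law. Its covariance matrix $\Sigma$ is that of $(\bm\Delta_0,\bm\Delta_t)$. If $\Sigma_0$ is the covariance matrix of $q\otimes q$, then $2\Sigma_0-\Sigma$ is that of $(\bm\Delta_0,-\bm\Delta_t)$. By (G), both $\Sigma$ and $2\Sigma_0-\Sigma$ are positive definite, hence so is $2\Sigma^{-1}-\Sigma_0^{-1}$. The weighted law therefore has a density $k_t\in L^2(q\otimes q)$ with respect to $q\otimes q$.

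Write $r(\bm Z_0)=\phi(\bm\Delta_0)^2$ with $\phi\ge0$, and let $A=\{\phi>0\}$. Then
\[
\kappa_t(r)=\frac{\int(\phi\otimes\phi)\,k_t\dd(q\otimes q)}{\int\phi^2\dd q}\le\|k_t\one_{A\times A}\|_{L^2(q\otimes q)} .
\]
Viewed as laws of the shape, $q$ and $H$ are equivalent. So this bound tends to zero, uniformly in $r$, as $H(r>0)\to0$. By (a) and dominated convergence in \eqref{eq:kappa}, the limit in (R) is at least one. On the other hand, $\theta_*\le\theta=\EE\max_tw_t<1$, because the $w_t$ are all positive and sum to one.

(c) The weight $\|\bm Z_0\|$ in \eqref{eq:BR} is a function of the shape of $\bm Z_0$. So $P_{\bm x}$ is the conditional law of $(x(s_0)\bm Z_t)_{t\ne0}$ given $\bm Z_0=\bm x/x(s_0)$. Gaussian regression gives the stated form, with $G-\EE G=(\bm W_t)_{t\ne0}-B\bm W_0$. For finitely supported $b$, the coefficients of $W$ in $\langle b,G-\EE G\rangle$ form a contrast, since $B\bm 1=\bm 1$. Its part at time $0$ is $-B^\top b$. By (G),
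\[
\langle b,B\bm v\rangle^2\le|\bm v|^2|B^\top b|^2\le\eta^{-1}|\bm v|^2\Var\langle b,G\rangle .
\]
Hence $B\bm v$ lies in the Cameron--Martin space of $G$. The law of $G+B\bm v$ then has the density $\exp(\chi(\bm v)-\frac12\Var\chi(\bm v))$ with respect to the law of $G$, where $\chi(\bm v)$ is centered Gaussian and linear in $\bm v$. This gives (EQ) and the analyticity.
\end{proof}

Let $\mathcal C$ be the class of admissible $r$ for which $\bm v\mapsto\log r(e^{\bm v})$ is finite and convex. It contains $\|\cdot\|$. It is closed under finite maxima and, by H\"older's inequality, under convex combinations. Under (G), $\mu$ is equivalent to Lebesgue measure on $(0,\infty)^{\cS}$, so only values on this set matter.

\begin{lem}\label{lem:convex}
Under (G), we have $\inf_{r\in\mathcal C}\theta_r=\theta_*$.
\end{lem}

\begin{proof}
Fix $c\in(\theta_*,1)$. For $r\in\mathcal C$ and $\bm x\in(0,\infty)^{\cS}$, define
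\[
Tr(\bm x)=\inf\{b>0:\ P_{\bm x}(M_r\le b)\ge c\}\in(0,\infty].
\]
This function is homogeneous, the map $T$ is monotone, and $P_{\bm x}(M_r<Tr(\bm x))\le c$.

We first show that $Tr\in\mathcal C$. By Markov's inequality,
\[
(1-c)\sqrt{Tr(\bm x)}\le\sum_{t\ne0}\int\sqrt{r(\bm y_t)}\,P_{\bm x}(\mathrm d\bm y).
\]
By \eqref{eq:hell} and duality, the $t$-th term has $L^2(H)$-norm at most $e^{-\sigma_t^2/8}(\int r\dd H)^{1/2}$. So $\int Tr\dd H<\infty$. Next, the constraints $\log r(\exp(\bm g_t+(B\bm v)_t))\le\lambda$, $0<|t|\le N$, define a convex set of triples $(\bm g,\bm v,\lambda)$. Gaussian densities are log-concave, and so are marginals of log-concave functions \citep{Pre73}. Letting $N\to\infty$, we find that $(\bm v,\lambda)\mapsto P_{e^{\bm v}}(M_r\le e^\lambda)$ is log-concave. The set where it is at least $c$ is the epigraph of $\log Tr(e^{\bm v})$. So this function is convex. It is finite almost everywhere, hence everywhere.

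Now let $r_0=\|\cdot\|$ and $r_{n+1}=\max(r_0,Tr_n)$. This is an increasing sequence in $\mathcal C$. If $r_n(\bm x)>r_0(\bm x)$, then $r_n(\bm x)=Tr_{n-1}(\bm x)$, and
\[
P_{\bm x}\big(M_{r_n}<r_n(\bm x)\big)\le P_{\bm x}\big(M_{r_{n-1}}<Tr_{n-1}(\bm x)\big)\le c .
\]
At all other points of the unit sphere, $r_n=1$. By Lemma~\ref{lem:ties} and \eqref{eq:weak},
\begin{equation}\label{eq:sub}
\theta_{r_n}\int r_n\dd H\le c\int r_n\dd H+1 .
\end{equation}

Suppose that $\int r_n\dd H$ stays bounded. Then $r_\infty=\lim_nr_n$ defines a positive admissible functional. From $r_\infty\ge Tr_n$ we get $P_{\bm x}(M_{r_n}\le r_\infty(\bm x))\ge c$, and $n\to\infty$ gives $P_{\bm x}(M_{r_\infty}\le r_\infty(\bm x))\ge c$. By Lemma~\ref{lem:ties}, the $r_\infty$-peak rule has $\vartheta_\tau\ge c$. Then \eqref{eq:weak} gives $\theta_*\ge c$, a contradiction. So $\int r_n\dd H\to\infty$, and $\limsup_n\theta_{r_n}\le c$ by \eqref{eq:sub}. Let $c\downarrow\theta_*$.
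\end{proof}

The last lemma brings in the Riesz energy. For an integer $\ell\ge2$, let $J=\{0,\dots,\ell-1\}$ and
\begin{equation}\label{eq:slope}
\varsigma^2=\min\Big\{\Var\langle a,W\rangle:\ a\text{ a contrast supported on }J\times\cS,\ \sum\nolimits_{t,s}t\,a_t(s)=1\Big\}.
\end{equation}
This is the variance of the best linear unbiased estimator of a common linear time trend.

\begin{lem}\label{lem:riesz}
In the setting of Theorem~\ref{thm:cap}, the following statements hold.
\begin{itemize}
\item[(a)] Condition (G) is satisfied, and $\sigma_t^2\ge c_0\,t^2\max(L,|t|)^{\beta-2}$ with $c_0=c_0(K,\beta)>0$.
\item[(b)] If $\ell=o(L)$, then $\liminf_{L\to\infty}L^{2-\beta}\varsigma^2\ge\frac\beta2\,\cE(K)$.
\end{itemize}
\end{lem}

\begin{proof}
For a distribution $m$ on $\RR^3$ whose Fourier transform is a function, put
\[
\|m\|_\beta^2=c_\beta\int|\hat m(\zeta)|^2|\zeta|^{-3-\beta}\dd\zeta ,
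\]
where $c_\beta$ is determined by $|z|^\beta=2c_\beta\int(1-\cos\langle\zeta,z\rangle)|\zeta|^{-3-\beta}\dd\zeta$. For a compactly supported signed measure of total mass zero, this gives
\begin{equation}\label{eq:energy}
\|m\|_\beta^2=-\tfrac12\iint|z-z'|^\beta\,m(\mathrm dz)\,m(\mathrm dz').
\end{equation}
For a contrast $a$ and $R>0$, the measure $a^R=\sum_za_z\delta_{z/R}$ thus satisfies $\|a^R\|_\beta^2=R^{-\beta}\Var\langle a,W\rangle$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
|\langle m,\psi\rangle|\le C\|m\|_\beta\,\|\psi\|_{3,2},\qquad\psi\in C_c^\infty(\RR^3),
\end{equation}
where $\|\cdot\|_{3,2}$ is the $L^2$-Sobolev norm of order three.

(a) Let $\psi_0$ be smooth, supported in $\{|z|<1/2\}$, with $\psi_0(0)=1$. Apply \eqref{eq:dual} to $m=a^1$ and $\psi=\sum_za_z\psi_0(\cdot-z)$. This gives $|a|^2\le C'|a|(\Var\langle a,W\rangle)^{1/2}$. As $\Var W_t(s_0)=|t|^\beta$, Condition (G) follows.

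Next, fix $\psi\in C_c^\infty(\RR^3)$ with $\psi(t,s)=t$ near $[-1,1]\times\operatorname{conv}(K\cup\{0\})$. Let $a$ attain $\sigma_t^2$, and let $R=\max(L,|t|)$. Then $\langle a^R,\psi\rangle=t/R$, so \eqref{eq:dual} gives $t^2R^{-2}\le C''R^{-\beta}\sigma_t^2$.

(b) Let $a$ attain \eqref{eq:slope} and put $m_L=La^L$. This measure is supported in $[0,\ell/L]\times K$. We have $\|m_L\|_\beta^2=L^{2-\beta}\varsigma^2$ and, for large $L$, $\langle m_L,\psi\rangle=1$. We may assume that the lower limit $\gamma$ in (b) is finite. Along a subsequence realizing it, $\hat m_L$ converges weakly in $L^2(|\zeta|^{-3-\beta}\mathrm d\zeta)$. Hence $m_L$ converges to a distribution $m$ with
\[
\|m\|_\beta^2\le\gamma,\qquad\operatorname{supp}m\subset\{0\}\times K,\qquad\langle m,\psi\rangle=1 .
\]
A compactly supported distribution carried by the plane $t=0$ is a finite sum $\langle m,\varphi\rangle=\sum_j\langle m_j,\partial_t^j\varphi(0,\cdot)\rangle$, where the $m_j$ are distributions on $\RR^2$ \citep[Theorem~2.3.5]{Hor90}. Here the $m_j$ are supported in $K$, and $\langle m_1,1\rangle=1$. With $\zeta=(\zeta_0,\zeta')$, we have $\hat m(\zeta)=\sum_j(-i\zeta_0)^j\hat m_j(\zeta')$. Since $\beta<2$, integrability in $\zeta_0$ forces $m_j=0$ for $j\ge2$.

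Let $\rho$ be the convolution of $m_1$ with a smooth probability density supported in $\{|s|\le\varepsilon\}$. Then $\rho$ is a smooth signed density with integral one, supported in the closed $\varepsilon$-neighborhood $K_\varepsilon$ of $K$, and $|\hat\rho|\le|\hat m_1|$. The cross term in $|\hat m|^2$ is odd in $\zeta_0$, so
\begin{align*}
\gamma&\ge c_\beta\int\zeta_0^2\,|\hat\rho(\zeta')|^2|\zeta|^{-3-\beta}\dd\zeta
=\lim_{b\downarrow0}b^{-2}\big\|(\delta_b-\delta_0)\otimes\rho\big\|_\beta^2\\
&=\lim_{b\downarrow0}\iint\frac{(b^2+|s-s'|^2)^{\beta/2}-|s-s'|^\beta}{b^2}\,\rho(s)\rho(s')\dd s\dd s'=\frac\beta2\,\cE(\rho).
\end{align*}
We used \eqref{eq:energy} and dominated convergence. By concavity, the last quotient is at most $\frac\beta2|s-s'|^{\beta-2}$, which is locally integrable in the plane.

It remains to bound $\cE(\rho)$ for the signed density $\rho$. The Riesz energy is a positive definite form. The potential of the equilibrium measure of $K_\varepsilon$ equals $\cE(K_\varepsilon)$ on $K_\varepsilon$ outside a set of capacity zero, hence Lebesgue-almost everywhere on $K_\varepsilon$ \citep[Chapters~I and~II]{Lan72}. The mutual energy of this measure and $\rho$ is therefore $\cE(K_\varepsilon)$, and the Cauchy--Schwarz inequality gives $\cE(\rho)\ge\cE(K_\varepsilon)$. By convexity, $K_\varepsilon$ lies in a dilate of $K$ by a factor $1+O(\varepsilon)$. So $\cE(K_\varepsilon)\to\cE(K)$ as $\varepsilon\to0$.
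\end{proof}

We can now prove the four theorems.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The implication (ii)$\Rightarrow$(i) is \eqref{eq:weak}.

(i)$\Rightarrow$(ii). A selection rule is described by the conditional probabilities $\pi_t(\bm Q)\ge0$ of $\{\tau=t\}$, subject to $\sum_t\pi_t\le1$. Consider the probability measure on pairs $(\bm Q,t)$ that picks $t$ with probability $w_t$ given $\bm Q$. Under it, $\bm\omega_t$ has law $H$. The functions $\pi$ form a closed bounded convex subset of the corresponding $L^2$-space, and $\vartheta_\tau$ is the conditional expectation of $\pi$ given $\bm\omega_t$. So the set $\mathcal V$ of all $\vartheta_\tau$ is convex and weakly compact in $L^2(H)$.

Given $f\in L^2(H)$, select a maximizer of $w_tf(\bm\omega_t)$ if $S(f_+)>0$, and select nothing otherwise. This shows that
\[
\sup_{\vartheta\in\mathcal V}\int f\vartheta\dd H\ge\Lambda(f_+)\ge\theta_*\int f_+\dd H\ge\int cf\dd H .
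\]
By the Hahn--Banach theorem, the constant function $c$ lies in $\mathcal V$.

(ii)$\Rightarrow$(iii). We work on $[0,1]\times\{\|\bm x\|>1\}$. By Skorokhod's theorem, we may realize \eqref{eq:Xi} as almost sure convergence. By (ii), an extension of this probability space carries a version of $\Pi_c$ with $\Pi_c\le\Xi$. Among the finitely many subconfigurations of $\Xi_n$, let $\Xi_n'$ be one that is closest to $\Pi_c$ in the Prokhorov metric. For large $n$, the points of $\Xi_n$ can be matched with those of $\Xi$ at distances tending to zero. Hence $\Xi_n'\to\Pi_c$ almost surely. On the original space, draw $D_n$ from the conditional law, given $\Xi_n$, of the set of time indices of $\Xi_n'$. The map $\mathcal N_u$ is almost surely continuous at $\Pi_c$, so (iii) follows.

(iii)$\Rightarrow$(i). Let $r=\min(r',\bar r)$, where $r'$ is continuous and admissible. The set $\{r>u\}$ lies in $\{\bar r>u\}$ and has a $\mu$-null boundary. If $N_n(u)$ has no point with $r(\bm x)>u$, then neither has the restricted sum. Passing to the limit,
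\[
\exp(-\theta_r\,\mu\{r>u\})\le\exp(-c\,\mu\{r>u\}),
\]
so $c\le\theta_r$. As $\bar r$ is positive, the multiples of such functions $r^\alpha$ are dense in $L^1_+(H)$. The continuity of $\Lambda$ gives $c\le\theta_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peaks}]
(a) Suppose that an $r$-peak rule is unbiased with rate $c$. Then $c=\theta_r$ by \eqref{eq:weak}, and $c\le\theta_*$ by Theorem~\ref{thm:rate}. Conversely, let $\theta_r=\theta_*$. Then $\theta_*>0$, and Theorem~\ref{thm:rate} provides an unbiased rule with rate $\theta_*$. It gives equality in \eqref{eq:weak} for every minimizer, so it is a peak rule for all minimizers at once.

(b) This is Lemma~\ref{lem:compact}.

(c) The characterization \eqref{eq:quantile} follows from (a) and Lemma~\ref{lem:ties}. Let $r$ and $r'$ be minimizers, not necessarily positive. By the proof of (a), the sequences $r(\bm\Theta_t)$ and $r'(\bm\Theta_t)$ almost surely have a common maximizer. By homogeneity and (EQ), for $\mu\otimes P$-almost every $(\bm x,\bm y)$,
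\begin{equation}\label{eq:impl}
r(\bm x)>M_r(\bm y)\ \Rightarrow\ r'(\bm x)\ge M_{r'}(\bm y),\qquad
r'(\bm x)>M_{r'}(\bm y)\ \Rightarrow\ r(\bm x)\ge M_r(\bm y).
\end{equation}
Both $M_r$ and $M_{r'}$ are finite $P$-almost surely. Moreover, $P(M_r>0)>0$. Otherwise \eqref{eq:tcf} would give $\EE[r(\bm\Theta_0)^\alpha\one\{\bm\Theta_{-t}\ne\bm 0\}]=\EE r(\bm\Theta_t)^\alpha=0$ for all $t\ne0$. Then $P_{\bm x}$ would be the point mass at zero for almost all $\bm x$ in $\{r>0\}$, contrary to (EQ).

We can therefore fix $\bm y$ such that $b=M_r(\bm y)\in(0,\infty)$, $b'=M_{r'}(\bm y)<\infty$, and \eqref{eq:impl} holds at $\bm x=\lambda\bm\omega$ for $H$-almost every $\bm\omega$ and almost every $\lambda>0$. Taking $r'(\bm\omega)>0$ and $\lambda$ small shows that $b'>0$. Varying $\lambda$, the two implications give $r(\bm\omega)/b\le r'(\bm\omega)/b'$ and the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BR}]
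By Lemma~\ref{lem:gauss} and Theorem~\ref{thm:peaks}, there is a unique minimizer $r_*$ with $\int r_*\dd H=1$. By Lemmas~\ref{lem:compact} and~\ref{lem:convex}, it is a weak limit in $L^1(H)$ of elements of $\mathcal C$. By Mazur's lemma, there are $r_n\in\mathcal C$ with $r_n\to r_*$ almost everywhere. The functions $\bm v\mapsto r_n(e^{\bm v})$ are convex and have finite limits on a dense set. So they converge everywhere to a finite convex function $g$ \citep[Theorem~10.8]{Roc70}. The limit satisfies $g((\bm v+\bm v')/2)^2\le g(\bm v)g(\bm v')$, so a single zero would force $g\equiv0$. Hence $g>0$ and $\log g$ is convex, which proves (b). In particular, $r_*$ is positive, and (a) follows from Theorem~\ref{thm:peaks}(a).

For (c), put $F(\bm v)=P_{e^{\bm v}}(M_{r_*}\le1)$, which is real analytic by Lemma~\ref{lem:gauss}(c). By \eqref{eq:quantile} and continuity,
\[
F\big(\bm v-\log r_*(e^{\bm v})\,\bm 1\big)=\theta_*\qquad\text{for all }\bm v .
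\]
The function $\lambda\mapsto F(\bm v+\lambda\bm 1)=P_{e^{\bm v}}(M_{r_*}\le e^{-\lambda})$ is analytic and non-increasing. It takes the value $\theta_*>0$ and tends to zero, so it is strictly decreasing. Thus $F(\bm v)=\theta_*$ if and only if $r_*(e^{\bm v})=1$.

Now let $r_*=\max_sr^{(s)}$. One of the finitely many closed sets $\{\bm v:r_*(e^{\bm v})=r^{(s)}(e^{\bm v})\}$ has non-empty interior. For this $s$, the analytic function $F(\bm v-\log r^{(s)}(e^{\bm v})\bm 1)$ equals $\theta_*$ on an open set, hence everywhere. This means that $r_*=r^{(s)}$. Applied to multiples of the coordinate functionals, this shows that $\|\cdot\|$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Condition (G) is Lemma~\ref{lem:riesz}(a). For an admissible $r$, put $R_t=r(\bm Z_t)/\EE r(\bm Z_0)$, so that $\EE R_t=1$. Let $\Phi$ be the standard normal distribution function.

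\emph{Upper bound.} Let $\rho$ be a continuous probability density supported in $K$. Let $p_s$, $s\in\cS_L$, be proportional to $\rho(s/L)$ with sum one, and let $r(\bm x)=\prod_sx(s)^{p_s}$. A non-negative null sequence satisfies $\max_tb_t\le\sum_t(b_t-b_{t+1})_+$. Together with \eqref{eq:mt} and the joint log-normality of $R_0$ and $R_1$, this gives
\[
\theta_r\le\EE(R_0-R_1)_+=2\Phi(\sqrt v/2)-1\le\sqrt{v/(2\pi)},\qquad v=\Var\log(R_1/R_0).
\]
By \eqref{eq:energy} and concavity,
\[
v=\sum_{s,s'}p_sp_{s'}\Big[(1+|s-s'|^2)^{\beta/2}-|s-s'|^\beta\Big]\le\sum_sp_s^2+\frac\beta2\sum_{s\ne s'}p_sp_{s'}|s-s'|^{\beta-2}.
\]
The first sum on the right is $O(L^{-2})$. The second is a Riemann sum equal to $L^{\beta-2}(\cE(\rho)+o(1))$, since pairs with $|s-s'|\le\varepsilon L$ contribute $O(\varepsilon^\beta L^{\beta-2})$. To make $\cE(\rho)$ close to $\cE(K)$, shrink the equilibrium measure slightly towards an interior point of $K$ and then mollify it; the second step does not increase the energy. A diagonal argument gives weighted geometric means $r_L$ with $\limsup_LL^{1-\beta/2}\theta_{r_L}\le(\beta\cE(K)/(4\pi))^{1/2}$.

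\emph{Lower bound.} Let $r$ be any admissible functional. Put $k=\lceil L^{1-\beta/3}\rceil$, $\ell=\lceil L^{1-\beta/4}\rceil$ and $J=\{0,\dots,\ell-1\}$. We bound $\EE\max_{t\in J}R_t$ from both sides.

Let $\xi=\langle a^*,W\rangle$, where $a^*$ attains \eqref{eq:slope}. By minimality, $\Cov(\langle a,W\rangle,\xi)=\varsigma^2\sum_{t,s}t\,a_t(s)$ for every contrast $a$ on $J\times\cS_L$. As $W_0(s_0)=0$, the field $W_t(s)-t\xi$ on $J\times\cS_L$ is independent of $\xi$. By homogeneity of $r$,
\[
R_t=U_t\exp(t\xi-t^2\varsigma^2/2),\qquad t\in J,
\]
where $U_t$ is independent of $\xi$ and $\EE U_t=1$. The exponential factor shifts the mean of $\xi$ to $t\varsigma^2$. The events $\{|\xi-t\varsigma^2|<\varsigma^2/2\}$ are disjoint, so
\begin{equation}\label{eq:low}
\EE\max_{t\in J}R_t\ge\sum_{t\in J}\EE\big[R_t\one\{|\xi-t\varsigma^2|<\varsigma^2/2\}\big]=\ell\,\big(2\Phi(\varsigma/2)-1\big).
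\end{equation}

For the other side, note that $R_t\to0$ almost surely. Unless all $R_t$ vanish, there is a first maximizer $t^*\in\ZZ$. By \eqref{eq:mt}, \eqref{eq:BR} and shift invariance, $\EE[R_j\one\{t^*=j\}]=\theta_r$ for every $j$. If $t^*$ is within distance $k$ of $J$, we use $\max_{t\in J}R_t\le R_{t^*}$. Otherwise, $\max_{t\in J}R_t\le\sum_{j\in J}\sum_{|t|>k}\sqrt{R_jR_{j+t}}$. By \eqref{eq:hell},
\begin{equation}\label{eq:up}
\EE\max_{t\in J}R_t\le(\ell+2k)\,\theta_r+\ell\sum_{|t|>k}e^{-\sigma_t^2/8}.
\end{equation}
Combining \eqref{eq:low} and \eqref{eq:up} and taking the infimum over $r$, we obtain
\[
\theta_*\ge\frac{\ell}{\ell+2k}\big(2\Phi(\varsigma/2)-1\big)-\sum_{|t|>k}e^{-\sigma_t^2/8}.
\]
By Lemma~\ref{lem:riesz}(a), the last sum is at most $2Le^{-c_0L^{\beta/3}/8}+2\sum_{t>L}e^{-c_0t^\beta/8}=o(L^{-1})$. Since $k=o(\ell)$ and $\ell=o(L)$, Lemma~\ref{lem:riesz}(b) gives $\liminf_LL^{1-\beta/2}\theta_*\ge(\beta\cE(K)/(4\pi))^{1/2}$. This proves \eqref{eq:cap} and $\theta_{r_L}\sim\theta_*$.

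\emph{The usual extremal index.} Apply \eqref{eq:CS} to the variables $Q_t(s)$, whose supremum has mean $\theta$. By \eqref{eq:mt}, their sum has mean $\lambda=|\cS_L|/\EE\|\bm Z_0\|\ge1$. As $\EE\sqrt{Z_0(s)Z_t(s')}=e^{-|(t,s'-s)|^\beta/8}$, the same identity gives
\[
\EE\Big[\Big(\sum\nolimits_{t,s}Q_t(s)^{1/2}\Big)^2\Big]\le\lambda\sum_{z\in\ZZ^3}e^{-|z|^\beta/8}.
\]
Hence $\theta\ge\lambda/\sum_ze^{-|z|^\beta/8}$, which implies the last assertion.
\end{proof}

\end{document}
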